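# The Memory and Feedback Costs of Optimal Purity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Wadhwa showed that estimating the purity of a $d$-dimensional state to relative error $\varepsilon$ with single-copy measurements takes $\Theta(n^\star)$ copies, where
$$n^\star=\min\Big\{\frac d{\varepsilon^2}+\frac{d^{3/2}}{\varepsilon},\ \frac{d^2}{\varepsilon}+\frac{\sqrt d}{\varepsilon^2}\Big\}.$$
Their adaptive estimator saves a factor of up to $\sqrt d$ over non-adaptive ones, but it stores a full estimate of the state and feeds it back into the measurement. We determine how far each of these two costs can be reduced, for large $d$ and small $\varepsilon$, when a read-only random seed is free.

If only $S\ge C\log(d/\varepsilon)$ classical bits pass from one copy to the next, the copy complexity is
$$n^\star+\frac{d^2}{\varepsilon\sqrt S}+\frac{d^2}{\varepsilon^2S}$$
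up to a factor $O(\log^2(d/\varepsilon))$. If memory is unlimited but the outcomes may select among only $2^B$ measurement schedules, it is
$$\Theta\Big(n^\star+4^{-B/d^2}\,\frac d{\varepsilon^2}\Big).$$
For $\varepsilon\le d^{-3/2}$, the optimal rate therefore takes $d^{3/2}$ bits of memory up to logarithms, and $\frac14d^2\log_2d\pm O(d^2)$ bits of feedback. The memory lower bounds control the derivatives of a streaming algorithm near the maximally mixed state. The feedback lower bound uses the Blaschke–Santaló inequality.

## 1 Introduction

The purity $P_2=\operatorname{tr}\rho^2$ of an unknown state can be as small as $1/d$, so it is natural to estimate it to relative error. Collective measurements do this with $\Theta(\sqrt d/\varepsilon^2+d/\varepsilon)$ copies [AISW20]. For *incoherent* measurements, which act on one copy at a time, Lee and Wadhwa [LW26] obtained the optimal rate $\Theta(n^\star)$. They also showed that non-adaptive measurements need $\Theta(d/\varepsilon^2+d^{3/2}/\varepsilon)$ copies, so adaptivity helps when $\varepsilon=o(1/d)$.

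**Definition 1.1.** A *$(d,\varepsilon)$-purity estimator* measures $n$ copies of an arbitrary $d$-dimensional state one at a time. With probability at least $2/3$, its output $\widehat P$ satisfies $|\widehat P-P_2|\le\varepsilon P_2$. It may consult a random seed, independent of the state, at no cost.

Both estimators of [LW26] use classical resources that are exponential in the number of qubits. The non-adaptive one keeps a histogram with $d$ entries, and the adaptive one keeps a $d\times d$ matrix.

> **Question 1.** *How many copies are needed when classical memory is limited?*

The adaptive estimator also sends an entire eigenbasis back to the measuring device. This looks wasteful. The instance behind the non-adaptive $d/\varepsilon^2$ bound in [LW26] hides a single vector, which $O(d)$ bits describe to constant accuracy.

> **Question 2.** *How much feedback does the adaptive advantage require?*

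### 1.1 Our results

**Definition 1.2.** An algorithm has *$S$ bits of memory* if, for each seed, it has the following form. It starts from a fixed string $M_0\in\{0,1\}^S$. It measures copy $t$ with a POVM determined by $(t,M_{t-1})$, whose outcome is $M_t\in\{0,1\}^S$. Its output is a function of $M_n$.

Processing within a step is absorbed into the POVM and is not charged. Throughout, $d$ exceeds an absolute constant, and the error parameters are below an absolute constant.

**Theorem 1.3 (Bounded memory).**

(a) For $S\ge\log_2d$, every $(d,\varepsilon)$-purity estimator with $S$ bits of memory uses
$$\Omega\Big(n^\star+\frac{d^2}{\varepsilon\sqrt S}+\frac{d^2}{\varepsilon^2\min\{S\log d,\ S+d\}}\Big)\ \text{copies.}$$

(b) For every integer $K\ge1$, there is an estimator with $O(K\log(d/\varepsilon))$ bits of memory that uses
$$O\Big(n^\star+\frac{d^2}{\varepsilon\sqrt K}+\frac{d^2}{\varepsilon^2K}\Big)\ \text{copies.}$$
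For $K\le d$, its measurement bases are chosen non-adaptively.

Up to logarithms, then, the histogram of [LW26] cannot be compressed without using more copies, and adaptivity is useless with fewer than $d$ bits. Their matrix can be replaced by $d^{3/2}$ numbers, and at high precision by no fewer.

The proof also covers *mixedness testing*, the task of distinguishing $\rho=I/d$ from $\|\rho-I/d\|_1\ge\eta$ with probability $2/3$.

**Theorem 1.4 (Mixedness testing).** Single-copy mixedness testing with $S\ge1$ bits of memory requires $\Omega\big(d^2/(\eta^2\sqrt{\min\{S,d\}})\big)$ copies. For $1\le K\le d$, it can be done with $O(d^2/(\eta^2\sqrt K))$ copies and $O(K\log(d/\eta))$ bits.

We next turn to feedback. The *schedule* of a run is the list of the $n$ POVMs that it applies.

**Definition 1.5.** An algorithm uses *$B$ bits of feedback* if, for each seed, at most $2^B$ schedules can occur. Its memory and its number of adaptive rounds are unrestricted.

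**Theorem 1.6 (Bounded feedback).** For every $B\ge0$, the copy complexity of $(d,\varepsilon)$-purity estimation with $B$ bits of feedback is
$$\Theta\Big(n^\star+4^{-B/d^2}\frac d{\varepsilon^2}\Big).$$

The cases $B=0$ and $B=\infty$ are the two main theorems of [LW26]. In between, running all schedules non-adaptively gives only the lower bound $\Omega(n^\star+2^{-B}d/\varepsilon^2)$. Theorem 1.6 shows that $O(d^2)$ bits of feedback gain at most a constant factor.

The table lists what is needed to reach $O(n^\star)$ copies. Each resource is considered with the other unrestricted.

| Precision | Order of $n^\star$ | Memory, up to logarithms | Feedback, up to $\pm O(d^2)$ |
|---|---|---|---|
| $\varepsilon\ge d^{-1/2}$ | $d^{3/2}/\varepsilon$ | $d$ | none |
| $d^{-1}\le\varepsilon\le d^{-1/2}$ | $d/\varepsilon^2$ | $d$ | none |
| $d^{-3/2}\le\varepsilon\le d^{-1}$ | $d^2/\varepsilon$ | $1/\varepsilon$ | $\frac12d^2\log_2\frac1{d\varepsilon}$ |
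| $\varepsilon\le d^{-3/2}$ | $\sqrt d/\varepsilon^2$ | $d^{3/2}$ | $\frac14d^2\log_2d$ |

### 1.2 Technical overview

#### 1.2.1 Our estimators

**Memory.** With $K\le d$ counters, we apply the sketch of [AMS99] to the histogram of [LW26]. With more counters, we split the entries of $\rho$, in a random basis, into classes of $O(K)$ entries, each contained in a block-diagonal pattern. We learn one class, measure the resulting observable, and reuse the space for the next class.

**Feedback.** We round the learned observable to a net. The rounded part is measured in its eigenbasis, and the rounding error is estimated non-adaptively.

#### 1.2.2 Lower bound ideas

**Memory.** The acceptance probability is a polynomial in the state. Its Laplacian pairs the score of each copy with the scores of earlier copies, and these matter only through their conditional mean given the memory. A matrix martingale bound on that mean gives the term $d^2/(\varepsilon\sqrt S)$.

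For the $\varepsilon^{-2}$ term, we rescale a fixed perturbation of $I/d$. We show that a block of $d$ copies adds only $O(S\log d/d)$ Fisher information about the scale. The memory entering a block is correlated with the perturbation, so we prove this for all $2^S$ starting strings at once.

**Feedback.** Each schedule has a convex body of perturbations to which it is insensitive. This body has constant Gaussian measure, so its polar has small volume. A union bound then gives one state at which *every* schedule misses some perturbation that changes the purity.

### 1.3 Related work

**Incoherent estimation.** Earlier relative-error estimators appear in [PTTW25, WC26]. Limited *quantum* memory is studied for additive error in [GHYZ24, LLT+26], and adaptivity for higher moments in [Liu26]. These works leave classical memory unrestricted.

Mixedness testing takes $\Theta(d^{3/2}/\eta^2)$ copies [CHLL22]. Closest to Theorem 1.4 is the rate $\Theta(d^2/(\eta^2\sqrt{\min\{k,d\}}))$ for non-adaptive $k$-outcome measurements [LA24]. Our bound has $S$ in place of $k$, although $S$ bits allow adaptivity and $2^S$ outcomes. We know of no earlier lower bound above $n^\star$ for relative-error purity estimation that uses a limit on classical memory.

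**Classical inference with limited resources.** Sample–space tradeoffs for collision probability and uniformity testing appear in [CMVW16, DGKR19]; see the survey [BOS23]. For diagonal states, they concern $d$ unknown parameters rather than $d^2$. Lemma 5.2 is a matrix martingale version of the idea that an $S$-bit message retains about $S$ directions of a subgaussian score [BHÖ20]. Our block estimate is analogous to the bound of [HLPS19] for estimating correlations. The factor $4^{-B/d^2}$ has the form of Shannon's Gaussian distortion–rate function.

**Techniques from [LW26].** We borrow their debiased two-stage estimator, in a sample-split form. Like them and [CHLL22], we perturb $I/d$ by a Gaussian matrix. We do not use their reduction to norm-bounded linear queries, because it discards the isotropy bound in (2.2).

## 2 Preliminaries

Write $P_k=\operatorname{tr}\rho^k$. Since $P_2\ge1/d$, we have $P_3\le P_2^{3/2}\le\sqrt d\,P_2^2$. For Hermitian matrices, $\langle X,Y\rangle=\operatorname{tr}XY$, and $|X|$, $\|X\|$, $\|X\|_1$ are the Frobenius, operator and trace norms. The symbols $C$ and $\lesssim$ denote and hide absolute constants.

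**Fact 2.1 ([LW26], Theorems 1.2 and 1.3, Sections 3 and 4).**

(a) Every estimator uses $\Omega(n^\star)$ copies. Some non-adaptive estimator uses $O(d/\varepsilon^2+d^{3/2}/\varepsilon)$.

(b) Measure $s\ge2$ copies in one Haar-random basis, obtaining counts $N_i$. Put $e_2=P_2-1/d$. Then $\widehat P_0=\frac{d+1}{s(s-1)}\sum_iN_i(N_i-1)-1$ has mean $P_2$ and variance at most $12d/s^2+12e_2/s+4e_2^2/d$.

(c) If $\psi$ is the outcome of the uniform POVM in dimension $k$, then $X=(k+1)|\psi\rangle\langle\psi|-I$ satisfies $\mathbb EX=\rho$ and $|X|^2\le2k^2$. For traceless Hermitian $w$, $\mathbb E\langle X,w\rangle^2\le3|w|^2$.

Since $\operatorname{tr}X=1$, part (c) gives $\mathbb E\langle X,w\rangle^2\le4|w|^2$ for every Hermitian $w$.

**Local coordinates.** Let $\mathbb H$ be the space of traceless Hermitian matrices, of dimension $D=d^2-1$. For $x\in\mathbb H$, set
$$\rho_x=\frac1d\Big(I+\frac x{\sqrt d}\Big),\qquad\text{so that}\qquad P_2(\rho_x)=\frac1d\Big(1+\frac{|x|^2}{d^2}\Big).\tag{2.1}$$
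This is a state whenever $x\in\mathcal G=\{x\in\mathbb H:\|x\|\le\sqrt d/2\}$.

To a nonzero POVM effect $E$, associate $\pi=E/\operatorname{tr}E$ and $a=(\pi-I/d)/\sqrt d$. Then $\operatorname{tr}E\rho_x=\frac{\operatorname{tr}E}{d}(1+\langle a,x\rangle)$. For continuous POVMs, use densities with respect to the outcome law on $I/d$.

Write $\mathbb E_x$ for expectation under $\rho_x$. Each POVM defines a quadratic form $Q(w)=\mathbb E_0\langle a,w\rangle^2$. From $\mathbb E_0\pi=I/d$, $\pi^2\preceq\pi$ and $(\operatorname{tr}\pi w)^2\le\operatorname{tr}\pi w^2$, we get
$$\mathbb E_0a=0,\qquad|a|^2\le\frac1d,\qquad\mathbb E_0a^2\preceq\frac I{d^2},\qquad Q(w)\le\frac{|w|^2}{d^2}\tag{2.2}$$
for all Hermitian $w$. Also $|\langle a,w\rangle|\le\|w\|/\sqrt d$ for $w\in\mathbb H$, and twice this bound holds for all Hermitian $w$.

The likelihood ratio of an adaptive transcript under $\rho_x$, relative to $I/d$, is
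$$L(x)=\prod_t(1+\langle a_t,x\rangle).\tag{2.3}$$

**Gaussian tools.** Let $g$ be a standard Gaussian in $\mathbb H$. By (2.2), $\mathbb EQ(g)\le1/d$. Call $g$ *typical* if $\|g\|\le3\sqrt d$ and $d/2\le|g|\le2d$. Standard GUE estimates show that $g$ is typical with probability $1-o(1)$ and that $\mathbb E\|g\|\le3\sqrt d$. We also use the following [Led01, Pis86].

- **(G1)** An $\alpha$-Lipschitz function of $g$ exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2\alpha^2}$. Hence $2^S$ nonnegative such functions with means or medians at most $\mu$ satisfy $\mathbb E\max_if_i^2\lesssim\mu^2+S\alpha^2$.
- **(G2)** For smooth $f$, $\mathbb E(f-\mathbb Ef)^4\lesssim\mathbb E|\nabla f|^4$.
- **(G3)** For a symmetric operator $\Sigma$ on $\mathbb H$, $\|\langle g,\Sigma g\rangle-\operatorname{tr}\Sigma\|_{L^8}\lesssim(\operatorname{tr}\Sigma^2)^{1/2}$.

**Martingale tools.** Let $Y_t$ be martingale differences.

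- **(M1)** [Tro11] If they are $k\times k$ Hermitian, $\|Y_t\|\le R$ and $\sum_t\mathbb E_{t-1}Y_t^2\preceq\sigma^2I$, then $\Pr[\|\sum Y_t\|\ge u]\le2k\exp\big(-\frac{u^2/2}{\sigma^2+Ru/3}\big)$. Here $\mathbb E_{t-1}$ conditions on the past.
- **(M2)** [Pin94] If they are Euclidean vectors with $|Y_t|\le r_t$ for constants satisfying $\sum r_t^2\le1$, then $\Pr[|\sum Y_t|\ge u]\le2e^{-u^2/2}$.
- **(M3)** (Burkholder) If they are scalars, then $\|\sum Y_t\|_{L^8}^2\lesssim\sum\|Y_t\|_{L^8}^2$.

Finally, a smooth family of laws with Fisher information $I_\theta$ satisfies $\mathrm d_{\rm TV}(p_0,p_{\theta_1})\le\frac12\int_0^{\theta_1}\sqrt{I_\theta}\,d\theta$.

## 3 Bounded-memory estimators

**Proposition 3.1.** For $1\le K\le d$ and $s\ge2$, there is a non-adaptive unbiased estimate of $P_2$ from $s$ copies that keeps $K$ integers in $[-s,s]$ and has variance $O\big((e_2+d/s)^2/K\big)$.

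**Proposition 3.2.** For every integer $1\le b\le d$, there is a $(d,\varepsilon)$-purity estimator with $O(db\log(d/\varepsilon))$ bits of memory that uses $O\big(d^2/\varepsilon+(\sqrt d+d/b)/\varepsilon^2\big)$ copies.

*Proof of Theorem 1.3(b) and the upper bound in Theorem 1.4.* Let $K\le d$. The variance in Proposition 3.1 is $O(P_2^2(1+d^4/s^2)/K)$. Take $s=\lceil Cd^2/\max\{1,\varepsilon\sqrt K\}\rceil$ and average $\lceil C/(K\varepsilon^2)\rceil$ successive runs. Chebyshev's inequality gives the claim.

For $K>d$, use the better of the case $K=d$ and Proposition 3.2 with $b=\min\{\lfloor K/d\rfloor,d\}$.

For mixedness testing, either $e_2=0$ or $e_2\ge\eta^2/d$. Average a large constant number of runs with $s=\lceil d^2/(\eta^2\sqrt K)\rceil$, and compare the result with $(1+\eta^2/2)/d$. ∎

*Proof of Proposition 3.1.* In Fact 2.1(b), let $\nu_i=N_i-s/d$. Expanding the square gives
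$$\widehat P_0=\frac{d+1}{s(s-1)}|\nu|^2-c_s,\qquad c_s=\frac{d^2-1}{d(s-1)}-\frac1d.$$
Draw independent uniform sign vectors $\chi_1,\dots,\chi_K$ from the seed, and maintain the integers $\langle\chi_l,N\rangle$. At the end, replace $|\nu|^2$ by $K^{-1}\sum_l\langle\chi_l,\nu\rangle^2$.

Given $\nu$, this replacement has mean $|\nu|^2$ and variance at most $2|\nu|^4/K$. The variance of the estimate therefore grows by at most
$$\frac2K\mathbb E(\widehat P_0+c_s)^2\le\frac2K\Big(\operatorname{Var}\widehat P_0+(e_2+2d/s)^2\Big).$$
Fact 2.1(b) gives $\operatorname{Var}\widehat P_0\lesssim(e_2+d/s)^2/d$, and $K\le d$. ∎

Our adaptive estimators share the following calculation.

**Lemma 3.3.** Let $\xi$ be the orthogonal projection of $\rho$ onto a space $\mathcal V$ of Hermitian matrices. Let $X\in\mathcal V$ be random, with mean $\xi$ and covariance operator $\mathcal C$. Let the *pilots* $\hat\xi,\hat\xi'$ be independent averages of $s$ samples of $X$, and put $O=\hat\xi+\hat\xi'$. Suppose that $Y$ has conditional mean $\operatorname{tr}\rho O$ given the pilots. Then $Z=Y-\langle\hat\xi,\hat\xi'\rangle$ satisfies
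$$\mathbb EZ=|\xi|^2,\qquad\operatorname{Var}Z=\frac{\operatorname{tr}\mathcal C^2}{s^2}+\mathbb E\operatorname{Var}(Y\mid\hat\xi,\hat\xi').$$
Moreover, $\mathbb EO^2\preceq4\xi^2+\frac2s\mathbb EX^2$.

*Proof.* The conditional mean of $Z$ is $|\xi|^2-\langle\hat\xi-\xi,\hat\xi'-\xi\rangle$. The two errors are independent and centered, each with covariance $\mathcal C/s$, which gives the first two claims. The last follows from $\mathbb EO^2=4\xi^2+\frac2s(\mathbb EX^2-\xi^2)$. ∎

*Proof of Proposition 3.2.* Let $r=\lceil d/b\rceil$. Use the seed to draw a Haar-rotated decomposition $I=\sum_{i\in\mathbb Z_r}\Pi_i$ into projectors of rank at most $b$. The maps $\mathcal P_j(X)=\sum_i\Pi_iX\Pi_{j-i}$ are mutually orthogonal projections that sum to the identity. Thus $P_2=\sum_j|\xi_j|^2$, where $\xi_j=\mathcal P_j(\rho)$.

For fixed $j$, the sets $\{i,j-i\}$ partition $\mathbb Z_r$. They define *cells*, with projectors $R$ of rank $k_R\le2b$. The estimator does the following for each $j$ in turn.

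1. On each of $2s$ copies, measure the cell and then apply the uniform POVM inside it. Form $X=\mathcal P_j\big((k_R+1)|\psi\rangle\langle\psi|-R\big)$, and accumulate two pilots.
2. Measure the observable $O$ on $s$ new copies, and let $Y$ be the average outcome.
3. Add $Z$ to a running total and erase the pilots.

Fact 2.1(c) gives $\mathbb EX=\xi_j$. By Lemma 3.3, the total is unbiased for every decomposition.

*Variance.* Put $p_R=\operatorname{tr}R\rho$. For $w$ in the range of $\mathcal P_j$, we have $\mathbb E\langle X,w\rangle^2\le4\sum_Rp_R|RwR|^2$, and each cell contributes at most $4b^2$ dimensions. Also $X^2\preceq8b^2R$ when the outcome lies in cell $R$. Hence
$$\operatorname{tr}\mathcal C^2+\mathbb E\operatorname{tr}\rho X^2\lesssim b^2\sum_Rp_R^2.$$
The conditional variance of $Y$ is at most $\operatorname{tr}(\rho O^2)/s$. So class $j$ contributes variance $O\big(b^2\sum_Rp_R^2/s^2+\operatorname{tr}(\rho\xi_j^2)/s\big)$.

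A Haar-random projector of rank $k$ has $\mathbb E\Pi^{\otimes2}=\alpha I+\beta\,\mathrm{SWAP}$, where
$$\alpha=\frac{k(kd-1)}{d(d^2-1)}\le\frac{k^2}{d^2},\qquad\beta=\frac{k(d-k)}{d(d^2-1)}\le\frac k{d^2}.$$
It follows that $\mathbb E\sum_Rp_R^2\le4b/d$ and
$$\mathbb E\sum_j\operatorname{tr}\rho\xi_j^2=\mathbb E\sum_i\operatorname{tr}(\Pi_i\rho\Pi_i\rho^2)\le\frac{bP_3+P_2}{d}.$$
The classes are independent given the decomposition. With $n=3rs$ copies in all, the total variance is
$$O\Big(\frac{d^2}{n^2}+\frac{P_3+P_2/b}{n}\Big)\le P_2^2\cdot O\Big(\frac{d^4}{n^2}+\frac{\sqrt d+d/b}{n}\Big).$$
Chebyshev's inequality gives the copy bound.

*Memory.* In the random basis, the pilots have $O(db)$ entries. Round every increment to a multiple of $(\varepsilon/d)^C$, and use the stored observable in step 2. The conditional mean in Lemma 3.3 and the variance bound $\operatorname{tr}(\rho O^2)/s$ hold for any pilots in $\mathcal V$. Both are quadratic polynomials in pilots of norm $O(d)$. For large $C$, rounding therefore has a negligible effect on the error bound, and each stored number takes $O(\log(d/\varepsilon))$ bits. ∎

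## 4 Bounded-feedback estimator

*Proof of the upper bound in Theorem 1.6.* Let $\delta=3\cdot2^{-B/d^2}$. If $\delta>1$, the non-adaptive estimator suffices. Otherwise, fix a $\delta$-net of the Frobenius unit sphere of Hermitian matrices, of size at most $(3/\delta)^{d^2}=2^B$.

1. Form two pilots, each from $s$ uniform POVM outcomes, and let $O$ be their sum.
2. Choose a net point $w$ such that $O_1=|O|w$ and $O_2=O-O_1$ satisfy $|O_2|\le\delta|O|$.
3. Estimate $\operatorname{tr}\rho O_1$ by measuring $s$ copies in the eigenbasis of $w$.
4. Estimate $\operatorname{tr}\rho O_2$ from $s$ new uniform POVM outcomes.

Let $Y$ be the sum of the two estimates, and output $Z$ from Lemma 3.3. The schedule depends only on $w$.

The conditional variance of $Y$ is at most
$$\frac{\operatorname{tr}\rho O_1^2+4|O_2|^2}{s}\le\frac{2\operatorname{tr}\rho O^2+6\delta^2|O|^2}{s}.$$
Here $\operatorname{tr}\mathcal C^2\le16d^2$ and $|X|^2\le2d^2$, so Lemma 3.3 yields
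$$\operatorname{Var}Z\lesssim\frac{d^2}{s^2}+\frac{P_3+\delta^2P_2}{s}\le P_2^2\Big(\frac{d^4}{s^2}+\frac{\sqrt d+\delta^2d}{s}\Big).$$
Thus $O\big(d^2/\varepsilon+(\sqrt d+\delta^2d)/\varepsilon^2\big)$ copies suffice. The better of this estimator and the non-adaptive one uses $O(n^\star+\delta^2d/\varepsilon^2)$. ∎

## 5 Memory lower bounds

We may assume $n\ge d\log d$, because both tasks require $\Omega(d^{3/2})$ copies even with unlimited memory [CHLL22, LW26].

### 5.1 The testing term

**Proposition 5.1.** Let $f(x)$ be the acceptance probability on $\rho_x$ of an algorithm with $S\ge1$ bits of memory and $n\ge d\log d$ copies. Then its Laplacian on $\mathbb H$ satisfies $|\Delta f(x)|\lesssim n\sqrt S/d^2$ for all $x\in\mathcal G$.

*Proof of the lower bound in Theorem 1.4.* The case $S\ge d$ follows from [CHLL22]. Otherwise, run a standard Brownian motion in $\mathbb H$ from $0$ until time $\tau=144\eta^2$, stopping earlier if it reaches the boundary of $\mathcal G$. Let $x$ be its endpoint.

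By Doob's inequality for the operator norm, the probability of stopping early is at most $6\sqrt\tau$. So with probability at least $0.98$, we have $x=\sqrt\tau g$ for a typical $g$. In that case,
$$\|\rho_x-I/d\|_1\ge\frac{|x|^2}{d^{3/2}\|x\|}\ge\frac{\sqrt\tau}{12}=\eta.$$
A correct tester therefore has $\mathbb Ef(x)-f(0)\ge0.3$, where acceptance means reporting "far". By Itô's formula and Proposition 5.1, this difference is $O(\tau n\sqrt S/d^2)$. ∎

To prove Proposition 5.1, we bound how much of the score a short message can retain.

**Lemma 5.2.** Apply $T$ adaptive measurements to $\rho_x$, where $x\in\mathcal G$. Put
$$\tilde a_t=\frac{a_t}{1+\langle a_t,x\rangle},\qquad A=\sum_{t\le T}\tilde a_t,\qquad\ell=\frac Td+\log d.$$
Then $\big\|\,\|A\|\,\big\|_{L^8}\lesssim\ell/\sqrt d$. Moreover, for any random variable $M$ with at most $2^S$ values, $S\ge1$, and any real random variable $\zeta$,
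$$\Big\|\,\big|\mathbb E_x[\zeta A\mid M]\big|\,\Big\|_{L^4}\lesssim\|\zeta\|_{L^8}\sqrt{S\ell/d}.$$

*Proof.* The $\tilde a_t$ are martingale differences under $\rho_x$, and their denominators are at least $1/2$. By (2.2), conditionally on the past,
$$\|\tilde a_t\|\le\frac2{\sqrt d},\quad\mathbb E_x\tilde a_t^2\preceq\frac{2I}{d^2},\quad|\langle\tilde a_t,w\rangle|\le\frac{4\|w\|}{\sqrt d},\quad\mathbb E_x\langle\tilde a_t,w\rangle^2\le\frac{2|w|^2}{d^2}.\tag{5.1}$$
Integrating (M1) bounds the $L^8$ norm of $\|A\|$ by $O(\sqrt{T\log d}/d+\log d/\sqrt d)$, which proves the first claim.

Let $w_m$ be a unit vector in the direction of $\mathbb E_x[\zeta A\mid M=m]$. Split its spectral decomposition as $w_m=w_m'+w_m''$, where $w'_m$ contains the eigenvalues of modulus greater than $r$. Then $\|w_m'\|_1\le1/r$, $\|w_m''\|\le r$ and $|w_m''|\le1$.

Apply the first claim to the $w'_m$. Apply the scalar case of (M1), with a union bound, to the $w''_m$. This gives
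$$\Big\|\max_m|\langle w_m,A\rangle|\Big\|_{L^8}\lesssim\frac{\ell}{r\sqrt d}+\frac{\sqrt{ST}}d+\frac{Sr}{\sqrt d}.$$
For $r=\sqrt{\ell/S}$, the right side is $O(\sqrt{S\ell/d})$. Since $|\mathbb E_x[\zeta A\mid M]|=\mathbb E_x[\zeta\langle w_M,A\rangle\mid M]$, Jensen's and Hölder's inequalities finish the proof. ∎

*Proof of Proposition 5.1.* By linearity, we may fix the seed. Let $\phi(M_n)\in[0,1]$ be the acceptance rule, and let $A_t=\sum_{j\le t}\tilde a_j$. Differentiating (2.3) twice gives
$$\Delta f(x)=2\sum_t\mathbb E_x\big[\phi\,\langle A_{t-1},\tilde a_t\rangle\big].$$
Define
$$\phi_t=\mathbb E_x[\phi\mid M_0,\dots,M_t],\qquad c_t=\mathbb E_x[(\phi_t-\phi_{t-1})\tilde a_t\mid M_0,\dots,M_{t-1}].$$
The memory is a Markov chain, and $\tilde a_t$ is a function of $(M_{t-1},M_t)$. Hence $c_t$ depends only on $M_{t-1}$, and the $t$-th summand equals
$$\mathbb E_x\langle A_{t-1},c_t\rangle=\mathbb E_x\big\langle\mathbb E_x[A_{t-1}\mid M_{t-1}],c_t\big\rangle.$$

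By Lemma 5.2 with $\zeta=1$, the first vector has $L^2$ norm $O(\sqrt{Sn}/d)$. By Cauchy–Schwarz and the last bound in (5.1),
$$\sum_t\mathbb E_x|c_t|^2\le\frac2{d^2}\sum_t\mathbb E_x(\phi_t-\phi_{t-1})^2\le\frac2{d^2}.$$
Summing over $t$ with Cauchy–Schwarz gives $|\Delta f|\lesssim(\sqrt{Sn}/d)(\sqrt n/d)$. ∎

### 5.2 The precision term

For a function $p$ on $\mathbb H$, write $\dot p(x)=\partial_zp(zx)|_{z=1}$. Fix the seed and a block of consecutive steps. Let $p_{m\to m'}(x)$ be the probability under $\rho_x$ that the block takes memory $m$ to memory $m'$. The *radial information* of the block is
$$F_m(x)=\sum_{m'}\frac{\dot p_{m\to m'}(x)^2}{p_{m\to m'}(x)},$$
where impossible transitions are omitted.

**Lemma 5.3.** There is an absolute constant $0<\kappa_1\le1/10$ such that, for $0<\kappa\le\kappa_1$, the quantity $\mathbb E_g[\mathbf 1_{g\text{ typical}}\max_mF_m(\kappa g)]$ is

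(a) $O((S+d)/d^2)$ for a block of one step;

(b) $O(S\log d/d)$ for a block of $d$ steps, provided $\log_2d\le S\le d$.

*Proof of (a).* On $\mathcal G$ we have $F_m\le2Q_m$, where $Q_m$ is the form of the POVM used from memory $m$. By (2.2), $\sqrt{Q_m}$ is $(1/d)$-Lipschitz and has Gaussian mean at most $d^{-1/2}$. Apply (G1). ∎

Part (b) is proved in Appendix A.

### 5.3 Putting things together

*Proof of Theorem 1.3(a).* The first term is Fact 2.1(a).

An estimator distinguishes two purities whose ratio is at least $1+4\varepsilon$. Since $P_2\ge(1+\|\rho-I/d\|_1^2)/d$, it solves mixedness testing with $\eta^2=4\varepsilon$. Theorem 1.4 then gives the second term.

For the third term, let $\Lambda=\min\{S\log d,S+d\}$. Use blocks of length $d$ if $S\log d<S+d$, which forces $S\le d$. Otherwise use blocks of length one. Padding the final block at most doubles $n$.

Put $\kappa_0=\kappa_1/2$ and $\theta_1=16\varepsilon/\kappa_0^2\le\log2$. Consider the states $\rho_x$ with $x=e^\theta\kappa_0g$ and $0\le\theta\le\theta_1$. For typical $g$, (2.1) shows that the endpoint purities have ratio at least $1+\theta_1\kappa_0^2/4=1+4\varepsilon$. The two laws of $M_n$ are therefore at total variation distance at least $1/3$, on average over the seed.

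Fix $g$ and the seed. The memories at the ends of blocks form a Markov chain, and the scores of its transitions are martingale differences. Its Fisher information about $\theta$ thus satisfies
$$I_\theta\le\sum_{\text{blocks}}\max_mF_m(e^\theta\kappa_0g).$$
By Lemma 5.3, $\mathbb E[\mathbf 1_{g\text{ typical}}I_\theta]\lesssim n\Lambda/d^2$. Averaging the total variation bound over $g$ and the seed gives $1\lesssim\theta_1\sqrt{n\Lambda}/d$. Hence $n\gtrsim d^2/(\varepsilon^2\Lambda)$. ∎

## 6 Feedback lower bound

Put $\delta=\frac16\,2^{-B/D}$.

**Proposition 6.1.** There is an absolute constant $c_1>0$ such that, if $\varepsilon\le c_1\delta^2/d$, every estimator with $B$ bits of feedback uses $\Omega(\delta^2d/\varepsilon^2)$ copies.

*Proof of the lower bound in Theorem 1.6.* We always have $n\gtrsim n^\star\ge\sqrt d/\varepsilon^2$, which settles the case $B\ge\frac14d^2\log_2d$. For smaller $B$, we have $\delta^2=\Theta(4^{-B/d^2})$. If $\varepsilon>c_1\delta^2/d$, then $\delta^2d/\varepsilon^2\lesssim\min\{d/\varepsilon^2,d^2/\varepsilon\}\le n^\star$. The remaining case is Proposition 6.1. ∎

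### 6.1 A state that is hard for every schedule

For a schedule $\sigma$ whose POVMs have forms $Q_1,\dots,Q_n$, define the symmetric convex body
$$\mathcal K_\sigma=\Big\{h\in\mathbb H:\ \|h\|\le3\sqrt d,\ \ \sum_tQ_t(h)\le\frac{4n}d\Big\}.$$

**Lemma 6.2.** Fix at most $2^B$ schedules. With probability $1-o(1)$ over $g$, each of them has some $h_\sigma\in\mathcal K_\sigma$ with $\langle h_\sigma,g\rangle\ge\delta D$.

*Proof.* Let $\gamma$ be the standard Gaussian measure. Since $\mathbb EQ_t(g)\le1/d$, Markov's inequality gives $\gamma(\mathcal K_\sigma)\ge3/4-o(1)\ge1/2$. If no suitable $h_\sigma$ exists, then $g\in\delta D\,\mathcal K_\sigma^\circ$, where $\mathcal K^\circ$ denotes the polar body.

The Blaschke–Santaló inequality [AGM15] states that, for symmetric convex bodies, $\operatorname{vol}\mathcal K\cdot\operatorname{vol}\mathcal K^\circ$ is at most the squared volume of the Euclidean unit ball. That square is at most $(2\pi e/D)^D$. The Gaussian density is at most $(2\pi)^{-D/2}$, so
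$$\gamma(\mathcal K_\sigma)\,\gamma(\delta D\,\mathcal K_\sigma^\circ)\le\Big(\frac{\delta D}{2\pi}\Big)^D\Big(\frac{2\pi e}D\Big)^D=(e\delta)^D.$$
The total failure probability is at most $2^{B+1}(e\delta)^D=2(e/6)^D$. ∎

For a transcript $\omega$, let $h(\omega)=h_\sigma$, where $\sigma$ is its schedule. The next lemma shows that the observed outcomes are also insensitive to this direction.

**Lemma 6.3.** Fix the seed and one $h_\sigma\in\mathcal K_\sigma$ for each schedule. For every $x\in\mathcal G$, with probability at least $0.99$ under $\rho_x$,
$$\sum_t\langle a_t,h(\omega)\rangle^2\le H:=\frac{12n}d+9(B+5).\tag{6.1}$$

*Proof.* Fix $\sigma$, and let $Y_t=\langle a_t,h_\sigma\rangle^2\in[0,9]$. Its conditional mean is at most $\frac32Q_t(h_\sigma)$, where $Q_t$ now belongs to the POVM actually used at step $t$. Since $e^{Y_t/9}\le1+2Y_t/9$,
$$\mathbb E_x\exp\sum_t\Big(\frac{Y_t}9-\frac{Q_t(h_\sigma)}3\Big)\le1.$$
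On runs with schedule $\sigma$, we have $\sum_tQ_t(h_\sigma)\le4n/d$. So the probability of having schedule $\sigma$ and violating (6.1) is at most $e^{-B-5}$. Sum over the schedules. ∎

### 6.2 Putting things together

*Proof of Proposition 6.1.* Set
$$\kappa=\frac1{18},\qquad\tau=\frac\delta{24},\qquad\lambda=\frac{10\varepsilon}{\kappa^2\delta}.$$
The hypothesis gives $\lambda=O(c_1\delta/d)$, and $\delta^2(B+5)/d^2$ is bounded by an absolute constant. For small $c_1$, it follows that
$$\lambda\le\frac\delta{18},\qquad\frac{9\lambda^2d^2}{2\tau^2}\le0.1,\qquad9\lambda^2(B+5)\le\frac14.\tag{6.2}$$

*The prior.* Let $x(z)=\kappa(g+\tau z)$ for independent standard Gaussians $g,z$. When both are typical, $x(z)\in\mathcal G$. By averaging, we can fix a seed and a typical $g$ with two properties:

- The conclusion of Lemma 6.2 holds for the schedules of this seed.
- With probability at least $0.65$, $z$ is typical and the estimate is accurate for $\rho_{x(z)}$.

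Let $\mathcal S$ be the set of pairs $(z,\omega)$ for which $z$ is typical, the estimate is accurate, and (6.1) holds. On $\{x(z)\in\mathcal G\}$, pairs have density
$$p(z,\omega)=\varphi(z)\prod_t(1+\langle a_t,x(z)\rangle),$$
where $\varphi$ is the Gaussian density. The reference measure is Lebesgue measure times the transcript law on $I/d$. The total mass of $p$ is at most one, and Lemma 6.3 gives $p(\mathcal S)\ge0.64$.

*Two shifts.* Define
$$T_\pm(z,\omega)=\big(z\pm\lambda h(\omega)/\tau,\ \omega\big).$$
These maps are translations for each $\omega$, so they preserve the reference measure. They move $x$ to $x_\pm=x\pm\kappa\lambda h$. On $\mathcal S$, we have $\|x_\pm\|\le9\kappa\sqrt d$, so both points lie in $\mathcal G$.

Since $|h|\le3d$ and $|z|\le2d$,
$$\langle h,g+\tau z\rangle\ge\delta D-6\tau d^2\ge\delta d^2/2.$$
By (2.1) and (6.2),
$$\pm\big(P_2(\rho_{x_\pm})-P_2(\rho_x)\big)\ge\frac{\kappa^2(\lambda\delta-9\lambda^2)}{d}\ge\frac{5\varepsilon}d.$$
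On $\mathcal S$, the error $P_2-\widehat P$ has modulus at most $2\varepsilon/d$. The shifts leave $\widehat P$ unchanged, so the error is at least $3\varepsilon/d$ on $T_+\mathcal S$ and at most $-3\varepsilon/d$ on $T_-\mathcal S$. The three sets are therefore disjoint.

*Comparing masses.* Put $r_t=\kappa\lambda\langle a_t,h\rangle/(1+\langle a_t,x\rangle)$. Then $|r_t|\le\lambda|\langle a_t,h\rangle|\le1/2$, so $\sqrt{1-r_t^2}\ge e^{-r_t^2}$. On $\mathcal S$,
$$\frac{\sqrt{(p\circ T_+)(p\circ T_-)}}{p}=e^{-\lambda^2|h|^2/2\tau^2}\prod_t\sqrt{1-r_t^2}\ \ge\ e^{-0.1-\lambda^2H}.$$

Suppose that $\lambda^2H\le1/2$. The right side then exceeds $1/2$, and the AM–GM inequality gives $p\circ T_++p\circ T_-\ge p$ on $\mathcal S$. Hence
$$1\ge p(\mathcal S)+p(T_+\mathcal S)+p(T_-\mathcal S)\ge2p(\mathcal S)>1,$$
a contradiction. So $\lambda^2H>1/2$, and (6.2) gives $12\lambda^2n/d\ge1/4$. This is $n\gtrsim\delta^2d/\varepsilon^2$. ∎

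## Appendix A: Radial information of a block

We prove Lemma 5.3(b). Fix a starting memory $m$, run the block on $I/d$, and let $M$ be the final memory. Let $L$ be the likelihood ratio (2.3) of the block, and put $A_t=\sum_{j\le t}a_j$ and $A=A_d$. Define
$$N_m(x)=\big\|\mathbb E_0[\dot L(x)\mid M]\big\|_{L^4}.$$
We bound $N_m$ on average, show that it is Lipschitz, and then take the maximum over $m$.

**Step 1: $\mathbb E_gN_m(\kappa g)^4\lesssim(S\log d/d)^2$.** In this step, $g$ is independent of the run and $L^q$ norms are taken over both. Put
$$u_t=\kappa\langle a_t,g\rangle,\quad U=\sum u_t,\quad V=\sum u_t^2,\quad W=\sum|u_t|^3,\quad v=\kappa^2|A|^2,$$
and let $\Xi=e^{2(|U|+V+v)}$.

Given the run, $U\sim\mathcal N(0,v)$, and $V$ is a positive semidefinite Gaussian quadratic form of trace at most $\kappa^2$. By (M2), $\Pr[|A|\ge u]\le2e^{-u^2/2}$. Hölder's inequality therefore gives $\|\Xi\|_{L^8}\le C$ once $\kappa_1$ is small enough.

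For complex $|z|\le2$, we claim that
$$\Big|\prod_t(1+zu_t)-e^{zU-z^2v/2}\Big|\lesssim\Xi\,(W+|V-v|).\tag{A.1}$$
Since $|1+y|\le e^{\operatorname{Re}y+|y|^2/2}$, both the product and $e^{zU-z^2V/2}$ have modulus at most $\Xi$. If $W>1/64$, their difference is therefore $O(\Xi W)$. If $W\le1/64$, every $|zu_t|\le1/2$, and expanding the logarithm shows that their ratio is $e^{O(W)}$. Finally, replacing $V$ by $v$ costs at most $2\Xi|V-v|$. This proves (A.1).

Cauchy's estimate at $z=1$ now gives
$$|\dot L(\kappa g)-G|\lesssim\Xi\,(W+|V-v|),\qquad G:=(U-v)e^{U-v/2}.$$
Let $\Sigma$ be the operator on $\mathbb H$ with quadratic form $\sum_t\langle a_t,w\rangle^2$, so that $\operatorname{tr}\Sigma\le1$. The errors are bounded as follows.

- Since $|a_t|\le d^{-1/2}$, we have $\|W\|_{L^8}\lesssim d^{-1/2}$.
- We have $\langle w,\Sigma w\rangle\le d^{-1}\operatorname{tr}(w^2\sum_t\pi_t)$ and $\sum_t\pi_t=I+\sqrt dA$. Thus $\operatorname{tr}\Sigma^2\le\|\Sigma\|\le(1+\sqrt d\|A\|)/d$. By (G3) and Lemma 5.2, $\|V-\kappa^2\operatorname{tr}\Sigma\|_{L^8}\lesssim\sqrt{\log d/d}$.
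- The difference $|A|^2-\operatorname{tr}\Sigma=2\sum_t\langle A_{t-1},a_t\rangle$ is a martingale sum. Its increments are at most $2\|A_{t-1}\|/\sqrt d$ in modulus, so they have $L^8$ norm $O(\log d/d)$. By (M3), the sum has $L^8$ norm $O(\log d/\sqrt d)$.

Since $S\ge\log_2d$, these bounds give
$$\|\dot L(\kappa g)-G\|_{L^4}\lesssim\frac{\log d}{\sqrt d}\lesssim\sqrt{\frac{S\log d}d}.\tag{A.2}$$

For each value of $M$, the function $g\mapsto\mathbb E_0[G\mid M]$ has Gaussian mean zero, because $\mathbb E_gG=0$ for every run. Its gradient is $\mathbb E_0[\zeta A\mid M]$, where $\zeta=\kappa(1+U-v)e^{U-v/2}$ satisfies $|\zeta|\le\Xi$. Apply (G2) for each value of $M$, and then Lemma 5.2 for each $g$. This gives
$$\mathbb E_g\mathbb E_0\big(\mathbb E_0[G\mid M]\big)^4\lesssim\Big(\frac{S\log d}d\Big)^2\,\mathbb E_g(\mathbb E_0\Xi^8)^{1/2}\lesssim\Big(\frac{S\log d}d\Big)^2.$$
Together with (A.2) and conditional Jensen, this completes Step 1.

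**Step 2: smoothness.** Define the norm
$$\|x\|_*=\max\Big\{\frac{\|x\|}{\sqrt d},\ \max_Q\sqrt{dQ(x)}\Big\},$$
where $Q$ ranges over the forms of the at most $d2^S$ POVMs in the block. By (2.2), $\|x\|_*\le|x|/\sqrt d$. Let $\mathcal B=\{x:\|x\|_*\le1/2\}$, a convex subset of $\mathcal G$.

Extend the polynomial $L$ to $y=y_1+iy_2$ with $\|y_1\|_*,\|y_2\|_*\le3$. Each factor is $1+u$, where $u$ is conditionally centered, $|u|\le6$, and the conditional mean of $|u|^2$ is at most $18/d$. Each factor therefore has conditional fourth absolute moment at most $1+C/d$, and so $\|L(y)\|_{L^4}\le C$.

Let $x\in\mathcal B$ and $0\ne w\in\mathbb H$. Apply Cauchy's estimate to $L(z(x+z'w))$ on $|z-1|\le1$, $|z'|\le1/\|w\|_*$. It gives
$$\|\partial_w\dot L(x)\|_{L^4}\lesssim\|w\|_*\le|w|/\sqrt d.$$
Thus $N_m$ is $O(d^{-1/2})$-Lipschitz on $\mathcal B$.

For real $|u|\le1/2$, we have $(1+u)^{-2}\le1-2u+Cu^2$. The same product argument gives $\|1/L(x)\|_{L^2}\le C$ on $\mathcal B$. By Cauchy–Schwarz and Jensen,
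$$F_m(x)=\mathbb E_0\frac{\mathbb E_0[\dot L(x)\mid M]^2}{\mathbb E_0[L(x)\mid M]}\le N_m(x)^2\,\|1/L(x)\|_{L^2}\lesssim N_m(x)^2\qquad(x\in\mathcal B).\tag{A.3}$$

**Step 3: all starting memories.** Each seminorm in the definition of $\|\cdot\|_*$ is $d^{-1/2}$-Lipschitz and has Gaussian mean at most $3$. Since $S\le d$ and $\kappa\le1/10$, (G1) gives
$$\Pr[\kappa g\notin\mathcal B]\le(d2^S+1)e^{-2d}\le e^{-d}.$$

Let $\widetilde N_m$ be $N_m$ composed with the Euclidean projection onto $\mathcal B$. It is $O(d^{-1/2})$-Lipschitz on all of $\mathbb H$. By Step 1 and Markov's inequality, the median of $\widetilde N_m(\kappa g)$ is $O(\sqrt{S\log d/d})$. Then (A.3) and (G1) give
$$\mathbb E_g\Big[\mathbf 1_{\kappa g\in\mathcal B}\max_mF_m(\kappa g)\Big]\lesssim\frac{S\log d}d+\frac Sd.$$

For any typical $g$, the radial score of the full block is $\sum_tu_t/(1+u_t)$, which has modulus at most $d$. Hence $F_m\le d^2$, and typical $g$ with $\kappa g\notin\mathcal B$ contribute at most $d^2e^{-d}$. This proves Lemma 5.3(b). ∎
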